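# A SUPPORT PRINCIPLE WITH A REMAINDER FOR A NONCONVEX, POSSIBLY DISCONTINUOUS DISCRETE INCLUSION

Claude

*Autonomous unpublished manuscript*

Boltianskii's support principle [1] was extended by Phạm Hữu Sách [2] to discrete inclusions with a vector-valued criterion, for mappings with local sections or a smooth support function. Dien [3] treated Lipschitz inclusion constraints. In these works the mappings have convex values. Without convexity the support (maximum) condition can fail, and the discrete Euler–Lagrange conditions [4, Ch. 6] do not contain it. The closest substitute known to us is the approximate maximum principle of Mordukhovich and Shvartsman [4–6] for small-step control systems with endpoint constraints. It requires a parametrization of the right-hand side that is smooth in the state. A smooth support function gives no such parametrization: it describes only the convex hull, and the mapping itself may be discontinuous (Example 1.3).

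In this paper we remove convexity of the dynamics from [2], while imposing regularity only on the convex hulls. We assume that the values are compact, with small inner radius of nonconvexity $\rho$, and that their hulls are Lipschitz and have a smooth support function or a smooth section. If $\rho>0$, we also assume that the constraint sets and the ordering cone have interior points. Theorem 4.1 then gives the support principle with an explicit remainder. For $\rho=0$ no interior points are needed, and the main theorem of [2] follows.

Consider in particular $x(k+1)\in x(k)+hF^k(x(k))$ on at most $1/h$ steps, with bounded velocities, and with support functions and criterion data having Lipschitz gradients. Under the same interiority assumption, the violations of the support condition by the velocities have a sum bounded independently of $h$, and the adjoint equation holds with total error $O(\sqrt h)$. Neither order can be improved while the other is kept.

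The main tool is proved in §2: if the convex hulls are Lipschitz, every convexified trajectory lies within $O(\rho)$ of a true one. Grammel [7] obtained the order $\sqrt h$ for Lipschitz mappings, and Baier and Farkhi [8] extended his theorem to one-sided Lipschitz mappings. The results of order $h$ due to Sandberg [9] and Veliov [10] assume that the mapping itself is Lipschitz. In §3 we prove a multiplier rule with a remainder, and in §4 we combine the two results.

## §1. NOTATION AND DEFINITIONS

We use the following notation.

- $|\cdot|$, $U$: the Euclidean norm and closed unit ball; $t_+=\max(t,0)$.
- $X=(\mathbb R^n)^{K+1}$: the space of sequences $x=\{x(k)\}_{k=0}^K$, with norm $\|x\|=\max_k|x(k)|$ and dual norm $\|g\|_1=\sum_k|g(k)|$.
- $c^T(\psi,x)=\sup\{\langle\psi,y\rangle:y\in T(x)\}$: the support function of a mapping $T$ with nonempty values.
- $M^-=\{\mu:\langle\mu,z\rangle\le0\text{ for all }z\in M\}$.
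- $\|v\|_N=\inf\{t>0:v\in tN\}$: the gauge of a compact convex set $N=-N$. It equals $+\infty$ off the span of $N$.
- $\mathbb E$: expectation. All probability spaces below are finite.

**Definition 1.1.** A set $A$ is *$\rho$-convex* if every $y\in\operatorname{co}A$ belongs to $\operatorname{co}(A\cap(y+\rho U))$.

The infimum of such $\rho$ is Starr's inner radius [11]. The $0$-convex sets are the convex sets, and every set of diameter at most $\rho$ is $\rho$-convex.

**Definition 1.2.** A mapping $T$ is *$\ell$-Lipschitz* if $T(x)\subset T(x')+\ell\|x-x'\|U$ for all $x,x'$ in its domain.

Fix $r_0>0$ and a positive nondecreasing function $\omega$ on $(0,r_0]$ with $\omega(r)\to0$ as $r\to0$.

**Definition 1.3.** Let $T$ be defined on the closed ball of radius $r_0$ about a point $x_0$ of $\mathbb R^n$ or $X$, and let $y_0\in T(x_0)$. The *gap* of $T$ at $(x_0,y_0)$ is
$$d(\psi)=c^T(\psi,x_0)-\langle\psi,y_0\rangle\in[0,+\infty].$$
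A continuous, positively homogeneous mapping $\psi\mapsto g(\psi)$ is a *support gradient* at $(x_0,y_0)$, with constants $a,\theta\ge0$, if for all $\psi$ and $\|z\|\le r\le r_0$
$$c^T(\psi,x_0+z)-\langle\psi,y_0\rangle\ge\langle g(\psi),z\rangle+(d(\psi)-\theta r|\psi|)_+-a\,r\omega(r)|\psi|.\tag{1.1}$$

The next two examples correspond to the two classes of mappings in [2].

**Example 1.1.** Suppose $\partial_xc^T(\psi,x)$ is continuous in $(\psi,x)$. Let $a\omega$ be a modulus of continuity for it in $x$, uniform over $|\psi|=1$. By the mean value theorem, $g(\psi)=\partial_xc^T(\psi,x_0)$ is a support gradient with constants $(a,0)$.

**Example 1.2.** Let $\sigma(x)\in\operatorname{co}T(x)$ be smooth, with $\sigma(x_0)=y_0$ and first-order Taylor remainder at most $a\,r\omega(r)$ for $\|z\|\le r$. Suppose $\operatorname{co}T-\sigma$ is $\theta$-Lipschitz. Then $g(\psi)=\sigma'(x_0)^{\mathsf T}\psi$ is a support gradient with constants $(a,\theta)$. Indeed, $c^T(\psi,x)-\langle\psi,\sigma(x)\rangle$ is nonnegative, equals $d(\psi)$ at $x_0$, and is either $\theta|\psi|$-Lipschitz or identically $+\infty$. If $T$ is a smooth function plus a fixed set, we may take $\theta=0$.

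**Example 1.3.** Let $f:\mathbb R^2\to\mathbb R$ be of class $C^2$, and let $F(x)$ be the set of extreme points of the ellipse $\{(v_1,f(x)^2v_2):|v|\le1\}$. Then
$$c^F(\psi,x)=(\psi_1^2+\psi_2^2f(x)^4)^{1/2}.$$
The $t$-derivative of $(\psi_1^2+\psi_2^2t^4)^{1/2}$ is jointly continuous and $6|\psi_2|$-Lipschitz in $t$. So Example 1.1 applies with $\omega(r)=r$.

However, $F(x)$ is a closed curve where $f\ne0$ and a pair of points where $f=0$. Thus $F$ is discontinuous on the boundary of the zero set of $f$, and no smaller mapping has the same hull. One may also add to each $F(x)$ an arbitrary point of the ellipse without changing $c^F$.

## §2. APPROXIMATION OF THE TRAJECTORIES OF A CONVEXIFIED INCLUSION

Bárány and Grinberg [12] showed that, from subsets of $U\subset\mathbb R^n$ whose hulls contain $0$, one can select one vector each so that all partial sums have norm at most $2n$. In our problem each selection changes the sets offered later, and only their hulls are approximately known in advance. We therefore prove a selection theorem for trees.

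**Definition 2.1.** Consider a rooted tree with levels $0,\dots,K$, each edge of which carries a vector $v\in\mathbb R^n$. A *lottery* at a node is a probability distribution on finitely many of its outgoing edges. Let $0\le j\le n$ and $\Lambda\ge1$. The tree is *of type $(j,\Lambda)$* if $|v|\le\Lambda$ on every edge, and for each $k<K$ there are a compact convex set $N_k=-N_k$ and a $j$-dimensional subspace $V_k$ such that:

a) $V_k\cap U\subset N_k$;

b) at every node of level $k$, for every $u\in N_k$, there is a lottery with $\mathbb Ev=u$ and $\mathbb E\|v\|_{N_k}\le\Lambda$.

It follows that $N_k\subset\Lambda U$.

**Theorem 2.1.** *In a tree of type $(j,\Lambda)$ there is a path from the root to level $K$ whose vectors satisfy*
$$|v_0+\dots+v_k|\le\Gamma(n,j,\Lambda),\qquad k<K,$$
*where the bound depends only on $n,j,\Lambda$.*

**Proof.** We use descending induction on $j$, together with Lemmas 2.1 and 2.2 proved below.

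Let $j=n$, and let $e$ be the current sum. If $e=0$, take any edge. Otherwise, a lottery with mean $-e/|e|$ contains an edge with $\langle e,v\rangle\le-|e|$. For this edge $|e+v|^2\le|e|^2-2|e|+\Lambda^2$. With these choices the sums never exceed $\Lambda^2/2+\Lambda$ in norm.

Now let $j<n$. We group the levels into blocks so as to obtain a tree of type $(j+1,\Lambda')$.

*1. The blocks.* Let $P_k$ be the orthogonal projection onto $V_k$, let $P_K=P_{K-1}$, and put
$$\tau_k=\max_{u\in N_k}|u-P_{k+1}u|\le\Lambda.\tag{2.1}$$
Starting with $k_0=0$, take the least $k_1\le K-1$ for which $\tau_{k_0}+\dots+\tau_{k_1-1}\ge1$. Call $I=\{k_0,\dots,k_1\}$ a *block*, and repeat from $k_1+1$. When no such $k_1$ exists, the remaining indices form the *tail*. On each block, and on the tail, $\sum\tau_k\le3\Lambda$.

Lemma 2.1 gives $R=R(\Lambda)\ge1$ with the following property. Take any such interval $I$, any $u_k\in N_k$ for $k\in I$, and any node at the first level of $I$. Then there is a random path $(v_k)_{k\in I}$ from this node such that, with $w_k=v_k-u_k/2$,
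$$\Big|\sum_{i\in I,\ i\le k}w_i\Big|\le R\ \text{ always},\qquad\|\mathbb Ew_k\|_{N_k}\le\tfrac14,\qquad\mathbb E\|v_k\|_{N_k}\le\Lambda_1:=34\Lambda^2.\tag{2.2}$$

*2. The new tree.* Call a path over $I$ *short* if its partial sums have norm at most $3R$. The new tree has the same root. Its edges are the short paths over successive blocks, and each carries the vector $v_I=\sum_{k\in I}v_k$. Put
$$N_I=\Big\{\sum_{k\in I}u_k:\ u_k\in N_k,\ \Big|\sum_{i\in I,\ i\le k}u_i\Big|\le4R\text{ for all }k\in I\Big\}.$$
This set is compact, convex and symmetric.

Take $u=\sum u_k\in N_I$, represented as in this definition, and the corresponding random path (2.2). This path is always short. Since $4\mathbb Ew_k\in N_k$, and these vectors have partial sums of norm at most $4R$,
$$\mathbb Ev_I\in\tfrac12u+\tfrac14N_I.\tag{2.3}$$
For any random sign $\chi$, the vectors $\mathbb E\chi v_k$ lie in $\Lambda_1N_k$ and have partial sums of norm at most $3R$. Hence $\mathbb E\chi v_I\in\Lambda_1N_I$, and Lemma 2.2 gives
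$$\mathbb E\|v_I\|_{N_I}\le n\Lambda_1.\tag{2.4}$$

At a fixed node of the new tree, let $Z$ be the set of means of the lotteries satisfying (2.4). It is a convex subset of the span of $N_I$. By (2.3), $\frac12N_I\subset Z+\frac14N_I$. Comparing support functions gives $\frac14N_I\subset\operatorname{cl}Z$. A convex set contains the relative interior of its closure, so
$$\tfrac15N_I\subset Z.\tag{2.5}$$

*3. The additional dimension.* Clearly $V_k\cap U\subset N_I$ for all $k\in I$. Write $P=P_{k_0}$ and $\delta=\max_{u\in N_I}|u-Pu|$. The subspaces $V_k$ have equal dimensions, so
$$\|P(\mathrm{Id}-P_k)\|=\|(\mathrm{Id}-P)P_k\|\le\delta,\qquad k\in I;\tag{2.6}$$
both norms equal the sine of the largest principal angle.

For $k_0\le k<k_1$, choose $m_k\in N_k$ attaining (2.1), and put $z_k=m_k-P_{k+1}m_k$. Given signs $\chi_k$, define
$$u_k=\frac{\chi_km_k-\chi_{k-1}P_km_{k-1}}{2\Lambda},\qquad k\in I,$$
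where $m_{k_0-1}$ and $m_{k_1}$ are read as $0$. Since $P_km_{k-1}\in\Lambda N_k$, we have $u_k\in N_k$. The partial sums equal $(\sum_{k_0\le i<k}\chi_iz_i+\chi_km_k)/(2\Lambda)$ and have norm at most $2$. Therefore
$$\frac1{2\Lambda}\sum_{k_0\le k<k_1}\chi_kz_k\in N_I.$$

By (2.6), $|z_k-Pz_k|\ge(1-\delta)\tau_k$. Any finite family of vectors in $\mathbb R^n$ has a signed sum whose norm is at least $1/n$ times the sum of their norms: align the signs in a suitable coordinate. Apply this to the vectors $z_k-Pz_k$. Since the $\tau_k$ involved sum to at least $1$, we get $\delta\ge(1-\delta)/(2n\Lambda)$, and so $\delta\ge1/(3n\Lambda)$.

Take $u\in N_I$ attaining $\delta$. The unit vector $\nu=(u-Pu)/\delta$ is orthogonal to $V_{k_0}$. Since $|Pu|\le4R$, it satisfies $\|\nu\|_{N_I}\le(1+4R)/\delta$. Thus the unit ball of $V_{k_0}\oplus\mathbb R\nu$ lies in $\lambda N_I$, where $\lambda=1+3n\Lambda(1+4R)$.

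*4. Conclusion.* Multiply the vectors of the new tree by $5\lambda$ and use the sets $\lambda N_I$. By (2.4), (2.5) and step 3, the resulting tree has type $(j+1,\Lambda')$, with $\Lambda'=\max(15R\lambda,5n\Lambda_1)$.

The induction hypothesis gives a path whose sums are bounded at the ends of the blocks. Inside each block this path is short. Lemma 2.1, with $u_k=0$, continues it by a short path over the tail. We may therefore take $\Gamma(n,j,\Lambda)=\Gamma(n,j+1,\Lambda')+3R$. ∎

Put $\Gamma_n=\Gamma(n,0,5n)$.

**Theorem 2.2.** *Let $y(k+1)\in\operatorname{co}A^k(y(k))$ for $k<K$. Let $\sum_k\ell_k\le L$, and put*
$$\eta=\Gamma_ne^{3L}\rho.$$
*Suppose that, on the ball $|x-y(k)|\le\eta$, the sets $A^k(x)$ are compact and $\rho$-convex, and the mapping $\operatorname{co}A^k(x)-x$ is $\ell_k$-Lipschitz. Then there is a sequence $x\in X$ with*
$$x(0)=y(0),\qquad x(k+1)\in A^k(x(k)),\qquad\|x-y\|\le\eta.$$

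**Proof.** If $\rho=0$, take $x=y$. Otherwise rescale so that $\rho=1$. Put
$$\eta_0=\Gamma_n,\qquad\epsilon_k=\ell_k\eta_k,\qquad\eta_{k+1}=\eta_k+3\epsilon_k.$$
Then $\eta_k\le\eta$. Define
$$G_k(e)=A^k(y(k)+e)-e-y(k+1),\qquad C_k=\operatorname{co}G_k(0),$$
$$W_k=(C_k+4\epsilon_kU)\cap2U,\qquad N_k=\tfrac12(W_k\cap-W_k).$$
Both $C_k$ and $W_k$ contain $0$.

We construct a tree in which some nodes have a label $e\in\mathbb R^n$. The root has label $0$. A node is *live* if it has a label and the sum of the vectors leading to it has norm at most $\eta_0$.

- The edges from a live node of level $k$ with label $e$ are the pairs $(v,g)\in W_k\times G_k(e)$ with $|v-g|\le3\epsilon_k$. Such an edge carries $v$ and leads to a node labelled $e+g$.
- The edges from any other node of level $k$ carry all the vectors of $N_k$ and lead to unlabelled nodes.

A label at level $k$ differs from the corresponding sum by at most $\eta_k-\eta_0$. Hence $|e|\le\eta_k$ at a live node, and the construction makes sense.

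We claim that this tree has type $(0,5n)$. Only condition b) at a live node needs proof. Let $u\in N_k$. Then $|u|\le1$, and
$$u\in C_k+2\epsilon_kU\subset\operatorname{co}G_k(e)+3\epsilon_kU.$$
Choose $u'\in\operatorname{co}G_k(e)$ with $|u-u'|\le3\epsilon_k$. By $1$-convexity, there is a random $g\in G_k(e)$ with $\mathbb Eg=u'$ and $|g-u'|\le1$.

Set $v=g+u-u'$. Since $g\in C_k+\epsilon_kU$ and $|v|\le2$, we have $v\in W_k$. Thus $(v,g)$ is a lottery with mean $u$. For any random sign $\chi$,
$$\mathbb E\chi v=2\,\mathbb E(\mathbf 1_{\{\chi=1\}}v)-u\in\tfrac52W_k.$$
The same holds for $-\chi$, so $\mathbb E\chi v\in5N_k$. Lemma 2.2 proves the claim.

All the nodes on the path given by Theorem 2.1 are live. Their labels $e_k$ define the required sequence $x(k)=y(k)+e_k$. ∎

**Lemma 2.1.** *For every $\Lambda\ge1$ there is $R\ge1$ with the following property. In a tree of type $(j,\Lambda)$, let $I$ be an interval of indices with $\sum_I\tau_k\le3\Lambda$, and let $u_k\in N_k$ for $k\in I$. Then from every node at the first level of $I$ there is a random path satisfying (2.2).*

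**Proof.** We use random steps with a restoring bias, as in the self-balancing walk of [13], and Hajek's exponential drift estimate [14]. To bound the path with certainty, we suppress the randomness whenever the error is large.

Split the accumulated error as $\sum_{i\in I,\,i<k}w_i=p_k+q_k$. Both parts start at $0$, and
$$p_{k+1}=P_{k+1}(p_k+w_k),\qquad q_{k+1}=q_k+(\mathrm{Id}-P_{k+1})(p_k+w_k).$$
Then $p_k\in V_k$ and $|w_k|\le2\Lambda$. By (2.1) and condition a),
$$|q_{k+1}-q_k|\le\tau_k\big(|p_k|+\|w_k\|_{N_k}\big).\tag{2.7}$$

Let $\hat p_k=p_k/|p_k|$, with $\hat p_k=0$ if $p_k=0$. At the current node, take a lottery from condition b) with mean $u_k/2-\hat p_k/8\in N_k$. By averaging, one of its edges satisfies
$$\langle\hat p_k,v-u_k/2\rangle+\frac{\|v\|_{N_k}}{16\Lambda}\le-\frac{|\hat p_k|}8+\frac1{16}.$$
Call this edge *safe*. On it $\|v_k\|_{N_k}\le33\Lambda^2$ and $\|w_k\|_{N_k}\le\Lambda_1$. If $p_k\neq0$, also $\langle\hat p_k,w_k\rangle\le-1/16$.

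Let $\Theta\ge64\Lambda^2$ be a threshold, to be fixed below. If $|p_k|+|q_k|\le\Theta$, draw the next edge from the lottery. Otherwise take the safe edge. In either case, $\mathbb E\|v_k\|_{N_k}$ and $\mathbb E\|w_k\|_{N_k}$ are at most $\Lambda_1$. This is the third assertion of (2.2).

Put $Y_k=|p_k+w_k|-|p_k|$, so that $|Y_k|\le2\Lambda$. If $|p_k|\ge64\Lambda^2$, then
$$Y_k\le\langle\hat p_k,w_k\rangle+\frac{|w_k|^2}{2|p_k|}\le\langle\hat p_k,w_k\rangle+\frac1{32}.\tag{2.8}$$
In that case the mean of $Y_k$, conditional on the past, is at most $-1/32$. Let $t=1/(256\Lambda^2)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the conditional mean of $e^{tY_k}$ is at most $1-t/64$. If instead $|p_k|<64\Lambda^2$, then $e^{t|p_{k+1}|}\le2$. Consequently
$$\mathbb Ee^{t|p_{k+1}|}\le(1-t/64)\,\mathbb Ee^{t|p_k|}+2.$$
It follows that $\mathbb Ee^{t|p_k|}\le128/t$, and so $\mathbb E|p_k|\le\Lambda_2:=128/t^2$. By (2.7),
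$$\mathbb E(|p_k|+|q_k|)\le\Lambda_3:=\Lambda_2+3\Lambda(\Lambda_1+\Lambda_2).$$

These bounds do not depend on $\Theta$, so we may take $\Theta=8\Lambda_1\Lambda_3$. At each step the threshold is then exceeded with probability at most $1/(8\Lambda_1)$. When it is not exceeded, the conditional mean of $w_k$ is $-\hat p_k/8\in\frac18N_k$. Hence $\|\mathbb Ew_k\|_{N_k}\le\frac18+\frac18$, which is the second assertion.

If $|p_k|>\Theta$, the safe edge is taken, and (2.8) gives $|p_{k+1}|\le|p_k|$. So $|p_k|\le\Theta+2\Lambda$ always. After a random step, $|q_{k+1}|\le\Theta+2\Lambda$. By (2.7), the increments of $q$ over all the other steps have total length at most $3\Lambda(\Theta+2\Lambda+\Lambda_1)$. The first assertion follows, with $R=(2+3\Lambda)(\Theta+2\Lambda+\Lambda_1)$. ∎

**Lemma 2.2.** *Let $N=-N\subset\mathbb R^n$ be compact and convex, and let $v$ be a random vector. If $\mathbb E\chi v\in N$ for every random sign $\chi$, then $\mathbb E\|v\|_N\le n$.*

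**Proof.** For a linear functional $f$, choosing $\chi$ with $\chi f(v)=|f(v)|$ gives $\mathbb E|f(v)|\le\max_Nf$. In particular, $v$ lies in the span of $N$. Choose a basis of this span among the points of $N$, with maximal absolute determinant. By Cramer's rule, its coordinate functionals $f_i$ are bounded by $1$ on $N$. Now take expectations in $\|v\|_N\le\sum_i|f_i(v)|$. ∎

**Remark 2.1.** The constant $\Gamma_n$ given by this proof grows very rapidly with $n$. We make no claim about its best value.

## §3. A MULTIPLIER RULE WITH A REMAINDER

Fix $\bar x\in X$, and put $D_r=\{x\in X:\|x-\bar x\|\le r\}$. We make two assumptions.

**(1)** The set $C\subset\mathbb R^n$ is closed and convex, $\bar x(0)\in C$, and $\bar x(k+1)\in A^k(\bar x(k))$ for $k<K$. On the ball $|x-\bar x(k)|\le r_0$, the sets $A^k(x)$ are compact and $\operatorname{co}A^k(x)-x$ is $\ell_k$-Lipschitz. At $(\bar x(k),\bar x(k+1))$ the mapping $A^k$ has gap $d_k$ and a support gradient $g_k$ with constants $(a_k,\theta_k)$. Moreover,
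$$|g_k(\psi)-\psi|\le\ell_k|\psi|,\qquad\sum_k\ell_k\le L,\qquad\sum_ka_k\le a.$$

**(2)** For each $j$ in a set $J$, the mapping $B^j$ is $\kappa$-Lipschitz on $D_{r_0}$, has closed convex values in a Euclidean space, and satisfies $0\in B^j(\bar x)$. At $(\bar x,0)$ it has gap $d^j$ and a support gradient $\gamma_j$ with constants $(a,\theta^j)$. Moreover, $\|\gamma_j(\varphi)\|_1\le\kappa|\varphi|$.

A *multiplier* $\lambda$ consists of vectors $\psi(-1),\dots,\psi(K-1)\in\mathbb R^n$ and vectors $\varphi_j$, $j\in J$, of which only finitely many are nonzero. Put
$$\|\psi\|=\max_k|\psi(k)|,\qquad\|\varphi\|=\sum_j|\varphi_j|,\qquad d_{-1}(\psi)=\sup_{v\in C}\langle\psi,v-\bar x(0)\rangle.$$
The errors in the support conditions and in the adjoint equation are measured by
$$\Phi_r=d_{-1}(\psi(-1))+\sum_{k=0}^{K-1}\big(d_k(\psi(k))-\theta_kr|\psi(k)|\big)_++\sum_{j\in J}\big(d^j(\varphi_j)-\theta^jr|\varphi_j|\big)_+,$$
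$$Q(k)=g_k(\psi(k))-\psi(k-1)+\sum_{j\in J}\gamma_j(\varphi_j)(k),\qquad k=0,\dots,K.$$
Here and below, $g_K(\psi(K))$ is read as $0$.

**Theorem 3.1.** *Assume (1) and (2). Let $0<r\le r_0$ and $2ae^L\omega(r)\le1$. Suppose that, for some vectors $b_j$ with $|b_j|\le\beta$, the system*
$$y\in D_r,\quad y(0)\in C,\quad y(k+1)\in\operatorname{co}A^k(y(k))\ \ (k<K),\quad b_j\in B^j(y)\ \ (j\in J)\tag{3.1}$$
*has no solution. Then there is a multiplier with $\|\varphi\|=1$ and*
$$\Phi_r+\tfrac r2\|Q\|_1\le\beta+a(1+\kappa e^L)\,r\omega(r).\tag{3.2}$$

**Proof.** We use Browder's partition of unity argument [15]. Define
$$\begin{aligned}\mathcal L(\lambda,y)={}&\sup_{v\in C}\langle\psi(-1),v-y(0)\rangle+\sum_{k=0}^{K-1}\big[c^{A^k}(\psi(k),y(k))-\langle\psi(k),y(k+1)\rangle\big]\\&+\sum_j\big[c^{B^j}(\varphi_j,y)-\langle\varphi_j,b_j\rangle\big].\end{aligned}$$
This function is convex in $\lambda$.

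At each $y\in D_r$, one of the inclusions in (3.1) fails. Strict separation gives $\lambda$ with $\mathcal L(\lambda,y)<0$, and by the Lipschitz assumptions this inequality persists near $y$. A finite cover and a subordinate partition of unity give a continuous function $\lambda(y)$, with values in a finite-dimensional space, such that $\mathcal L(\lambda(y),y)<0$ on $D_r$.

Let $Q_y$ be the vector $Q$ corresponding to $\lambda(y)$, and let $\Pi$ be the Euclidean projection onto $D_r$. By Brouwer's theorem, $y\mapsto\Pi(y+Q_y)$ has a fixed point $y$. Take $\lambda=\lambda(y)$. Then $y$ maximizes $\langle Q,\cdot\rangle$ over $D_r$, so $\langle Q,y-\bar x\rangle=r\|Q\|_1$. Applying (1.1) term by term, we obtain
$$0>\mathcal L(\lambda,y)\ge\Phi_r+r\|Q\|_1-a\,r\omega(r)(\|\psi\|+\|\varphi\|)-\beta\|\varphi\|.\tag{3.3}$$

Since $|g_k(\psi)|\le(1+\ell_k)|\psi|$, backward induction in the definition of $Q$ gives
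$$\|\psi\|\le e^L(\|Q\|_1+\kappa\|\varphi\|).\tag{3.4}$$
Substituting (3.4) into (3.3) yields
$$\Phi_r+\tfrac r2\|Q\|_1<\big(\beta+a(1+\kappa e^L)r\omega(r)\big)\|\varphi\|.$$
Hence $\varphi\ne0$. Both sides are positively homogeneous in $\lambda$, so we may normalize $\|\varphi\|=1$. ∎

## §4. THE SUPPORT PRINCIPLE FOR A NONCONVEX DISCRETE INCLUSION

Let $J$ now be finite. A trajectory $x\in X$ is *admissible* if
$$x(0)\in C,\qquad x(k+1)\in A^k(x(k))\ \ (k<K),\qquad0\in B^j(x)\ \ (j\in J).$$
The last conditions may describe phase constraints at every instant, as well as constraints linking different instants.

Let $S$ be a vector-valued criterion and $M$ a convex cone containing $0$. An admissible $\bar x$ is *optimal* if no admissible $x\in D_{r_0}$ satisfies $S(\bar x)-S(x)\in M\setminus(-M)$. Besides (1) and (2), we assume the following.

**(3)** We have $S=(S',S_1'',\dots,S_p'')$ and $M=M'\times\mathbb R_+^p$, where $p\ge0$ and $M$ is not a linear subspace. The mapping $S'$ is smooth, and
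$$S_i''(x)=\max_{\alpha\in\Delta_i}H_i(x,\alpha).$$
Each $\Delta_i$ is compact, and $H_i$ and $\nabla_xH_i$ are continuous. The functions $S$ and $H_i(\cdot,\alpha)$ are $\kappa$-Lipschitz on $D_{r_0}$. The first-order Taylor remainders of $S'$ and $H_i(\cdot,\alpha)$ at $\bar x$ are at most $a\,r\omega(r)$ on $D_r$, for $r\le r_0$.

**(4)** The sets $A^k(x)$ in (1) are $\rho$-convex. If $\rho>0$, there are $s>0$ and vectors $m,o_j$ of norm at most $1$ such that
$$m+sU\subset M,\qquad o_j+sU\subset B^j(x)\quad(x\in D_{r_0},\ j\in J).$$
If $\rho=0$, nothing further is required, and we put $s=1$.

For example, an inequality constraint $f(x)\le0$ corresponds to $B(x)=f(x)+\mathbb R_+$. It meets the requirement in (4) with $o=1$ and $s=1/2$, provided $\kappa r_0\le1/2$.

**Theorem 4.1.** *Assume (1)–(4), and let $\bar x$ be optimal. Put $\eta=\Gamma_ne^{3L}\rho$. Let $r>0$ satisfy $r+\eta\le r_0$ and $2ae^L\omega(r)\le1$, and put*
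$$\varepsilon=\frac{\kappa\eta}s+(1+a+a\kappa e^L)\,r\omega(r).$$
*Then there are vectors $\psi(k)$, $\varphi_j$, $\mu\in M'^-$, and numbers $\mu_{i\alpha}\le0$, only finitely many of them nonzero, such that*

$$\text{(a)}\qquad|\mu|+\sum_{i,\alpha}|\mu_{i\alpha}|+\sum_j|\varphi_j|=1;$$

$$\text{(b)}\qquad\Phi_r+\sum_{i,\alpha}|\mu_{i\alpha}|\big(S_i''(\bar x)-H_i(\bar x,\alpha)\big)\le\varepsilon;$$

$$\text{(c)}\qquad\sum_{k=0}^K\big|\psi(k-1)-g_k(\psi(k))-\gamma(k)\big|\le\frac{2\varepsilon}r,$$

*where*
$$\gamma=\sum_j\gamma_j(\varphi_j)+\nabla\langle\mu,S'\rangle(\bar x)+\sum_{i,\alpha}\mu_{i\alpha}\nabla_xH_i(\bar x,\alpha).$$

**Proof.** Adjoin to the constraints the mappings
$$B'(x)=S'(x)-S'(\bar x)+\operatorname{cl}M',\qquad B^{i\alpha}(x)=H_i(x,\alpha)-S_i''(\bar x)+\mathbb R_+.$$
By Example 1.2 they satisfy (2), with $\theta=0$. The gap of $B'$ is $0$ on $M'^-$ and $+\infty$ elsewhere. The gap of $B^{i\alpha}$ at a number $t$ is $|t|(S_i''(\bar x)-H_i(\bar x,\alpha))$ if $t\le0$, and $+\infty$ otherwise.

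If $\rho=0$, choose $m\in U\cap\operatorname{ri}M$ and $o_j=0$. In either case write $m=(m',m_1,\dots,m_p)$, and put
$$\beta=\kappa\eta/s+r\omega(r),\qquad b_j=-\beta o_j,\qquad b'=-\beta m',\qquad b_{i\alpha}=-\beta m_i.$$
It suffices to show that the enlarged system (3.1) has no solution. Theorem 3.1 then gives (a)–(c), and the finiteness of the gaps gives the sign conditions.

Suppose that $y$ is a solution. The adjoined inclusions give
$$S(\bar x)-S(y)\in\beta m+\operatorname{cl}M.\tag{4.1}$$
We shall find an admissible $x\in D_{r_0}$ with $S(\bar x)-S(x)\in\operatorname{ri}M$. This contradicts optimality. Indeed, if $\operatorname{ri}M$ met $-M$, then $0\in\operatorname{ri}M$, and $M$ would be a subspace.

If $\rho=0$, take $x=y$, and use $\operatorname{ri}M+\operatorname{cl}M\subset\operatorname{ri}M$.

If $\rho>0$, Theorem 2.2 gives a trajectory $x$ of the original inclusion with $x(0)=y(0)$ and $\|x-y\|\le\eta$. Thus $x\in D_{r_0}$. For each $j$, the Lipschitz property gives a vector $w$ with
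$$-\beta o_j+w\in B^j(x),\qquad|w|\le\kappa\eta<\beta s.$$
By (4), also $o_j-w/\beta\in B^j(x)$. The segment joining these two points contains $0$, so $x$ is admissible. Finally, by (4.1),
$$S(\bar x)-S(x)\in\beta m+\kappa\eta U+\operatorname{cl}M\subset\operatorname{int}M.\qquad∎$$

**Corollary 4.1.** *Assume (1)–(4) with $\rho=0$, and let $\bar x$ be optimal. Then the multipliers can be chosen so that (a) holds, all the gaps $d_k(\psi(k))$ and $d^j(\varphi_j)$ vanish, and*
$$\psi(k-1)=g_k(\psi(k))+\gamma(k),\qquad k=0,\dots,K.$$
*For each $i$, at most $n(K+1)+1$ of the numbers $\mu_{i\alpha}$ are nonzero, and the corresponding points $\alpha$ maximize $H_i(\bar x,\cdot)$.*

**Proof.** Let $r\to0$ in Theorem 4.1. Then $\varepsilon/r\to0$, and the multipliers remain bounded by (a) and (3.4). With $\nu_i=\sum_\alpha|\mu_{i\alpha}|$, write
$$\sum_\alpha|\mu_{i\alpha}|\big(S_i''(\bar x)-H_i(\bar x,\alpha),\ \nabla_xH_i(\bar x,\alpha)\big)=\nu_i\zeta_i,$$
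where $\zeta_i$ lies in the compact convex hull of the displayed pairs, taken over all $\alpha\in\Delta_i$.

Pass to a subsequence along which $\psi,\varphi,\mu,\nu_i,\zeta_i$ converge. Gaps are lower semicontinuous and support gradients are continuous, so the gaps vanish and the adjoint equation holds in the limit. If the limiting $\nu_i$ is positive, (b) shows that the first coordinate of $\zeta_i$ is zero. Then $\zeta_i$ is a convex combination involving only maximizing points $\alpha$. Carathéodory's theorem in $X$ bounds their number. ∎

**Remark 4.1.** Corollary 4.1 contains Theorem 4.1 of [2]. In the notation of that paper, take $C=\mathbb R^n$ and $A^k=A_1^k$. If $A_1^k$ is absent, use a large constant ball, whose multiplier must then vanish. Regard $B_1^k(x(k))$, $B_2^k(x(k))$ and $A_2^k(x(k))-x(k+1)$ as constraints. Example 1.1 applies to the mappings with subscript 1, and the finite maxima in [2] correspond to finite sets $\Delta_i$.

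For each mapping with subscript 2, choose a dense sequence in its value at $\bar x(k)$. Replace the mapping by the convex hull of the prescribed section and of local sections through the first $q$ points of this sequence. The trajectory $\bar x$ remains optimal, and Example 1.2 applies on a small ball.

The adjoint equation in Corollary 4.1 involves only the prescribed sections, so the normalized multipliers are bounded uniformly in $q$. A limit point as $q\to\infty$ satisfies the support conditions on the entire values. Theorem 4.2 of [2] then follows by Remark 4.1 of that paper.

The number $n+1$ of maximizing points printed in [2, Theorem 4.1] should be read as $n(K+1)+1$, which is what its proof gives. For $n=K=1$, the criterion $\max\{x(0),x(1),-x(0)-x(1)\}$ requires three points.

**Corollary 4.2.** *Let $A^k(x)=x+hF^k(x)$, where $Kh\le1$. On the balls $|x-\bar x(k)|\le r_0$, suppose that:*

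- *the sets $F^k(x)$ are compact subsets of $\ell U$;*
- *$\partial_xc^{F^k}(\psi,x)$ is jointly continuous, has norm at most $\ell|\psi|$, and is $\ell|\psi|$-Lipschitz in $x$.*

*Let $C$ be closed and convex. Assume (2) and (3) with $\omega(r)=r$ and $\theta^j=0$, and assume the interiority condition in (4). Then there are $h_0,N>0$, depending only on $n,\ell,a,\kappa,s,r_0$, with the following property. If $h\le h_0$ and $\bar x$ is optimal, there are multipliers satisfying (a) and the sign conditions of Theorem 4.1 for which*
$$\sum_{k=0}^{K-1}\Big[c^{F^k}(\psi(k),\bar x(k))-\Big\langle\psi(k),\frac{\bar x(k+1)-\bar x(k)}h\Big\rangle\Big]\le N,\tag{4.2}$$
$$\sum_{k=0}^K\big|\psi(k-1)-g_k(\psi(k))-\gamma(k)\big|\le N\sqrt h,\tag{4.3}$$
*where $g_k(\psi)=\psi+h\,\partial_xc^{F^k}(\psi,\bar x(k))$ for $k<K$. The remaining terms of (b) have sum at most $Nh$.*

**Proof.** By Example 1.1, condition (1) holds with $\ell_k=a_k=\ell h$ and $\theta_k=0$, after replacing $a$ by $\max(a,\ell)$. The values of $A^k$ are $2\ell h$-convex. Apply Theorem 4.1 with $r=\sqrt h$, which gives $\varepsilon=O(h)$. The $k$-th term of (4.2) is $d_k(\psi(k))/h$. ∎

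Thus, however small $h$ is, the velocity violates the support condition by more than $\delta$ at no more than $N/\delta$ steps. No continuity of $F^k$ is assumed.

The following examples show that Corollary 4.2 is sharp. In each, $n=2$, $K=1/h$, and $F^k(x)=F$ is constant. Each scalar criterion is treated as an $S_i''$ with a one-point set $\Delta_i$. Let $q$ denote the left side of (4.3). The criteria and constraints depend only on $x(K)$, so $|\psi(k)-\gamma(K)|\le q$ for every $k$.

**Example 4.1.** *The order $\sqrt h$ in (4.3) cannot be improved.* Write $x=(u,w)$, let $h\le1/4$, and take
$$F=\{(0,0),(1,1),(1,-1)\},\qquad C=\{(-\delta,0)\},\qquad\delta=\sqrt h/2.$$
Let $S=(w+2u^2,\,-w-u^2)$, evaluated at time $K$, and let $M=\mathbb R_+^2$.

Every trajectory ends with $w=ih$ for an integer $i$, and with $u^2=\delta^2-\tau$ for some $\tau\le h/4$. If neither criterion exceeds its value on the constant trajectory, then $\tau\le ih\le2\tau$. This forces $i=\tau=0$. Hence the constant trajectory is optimal.

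Write the multipliers of the criteria as $-(\frac12+t)$ and $-(\frac12-t)$. Then $\gamma(K)=((1+6t)\delta,-2t)$, and
$$\max_{v\in F}\langle\gamma(K),v\rangle\ge(1+6t)\delta+2|t|\ge\delta.$$
Each of the $1/h$ terms in (4.2) is therefore at least $\delta-\sqrt2\,q$. So (4.2) implies $\sqrt2\,q\ge\sqrt h/2-Nh$.

**Example 4.2.** *The bound in (4.2) cannot be replaced by $o(1)$.* Take
$$F=\{(0,3),(2,2),(3,0)\},\qquad C=\{0\},\qquad S=x(K),\qquad M=\mathbb R_+^2.$$
Consider a trajectory that uses $(2,2)$ exactly once. The coordinates of $x(K)/h$ are congruent to $2$ modulo $3$ and have sum $3K+1$. A better trajectory would have a smaller sum, so it would avoid $(2,2)$. Its coordinates would be multiples of $3$, each smaller by at least $2$, and yet would have sum $3K$. This is impossible, so the trajectory is optimal.

Here $\gamma(K)=-(\nu_1,\nu_2)$, with $\nu_i\ge0$ and $\nu_1+\nu_2=1$. The term of (4.2) at the step using $(2,2)$ is at least
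$$2-3\min(\nu_1,\nu_2)-\sqrt5\,q\ge\tfrac12-\sqrt5\,q.$$

**Example 4.3.** *The interiority condition cannot be omitted when $\rho>0$.* We use incommensurable velocities, in the spirit of the counterexamples in [5]. Take
$$F=\{(0,0),(1,-1),(-\sqrt2,-1)\},\qquad C=\{0\},$$
and minimize $x_2(K)$ subject to $x_1(K)=0$. The zero trajectory is the only admissible one. We have $\gamma(K)=(\varphi,\mu)$, with $\mu\le0$ and $|\varphi|+|\mu|=1$. Hence $\max_{v\in F}\langle\gamma(K),v\rangle\ge1$, and every term in (4.2) is at least $1-\sqrt3\,q$. For fixed $N$ and small $h$, (4.2) and (4.3) cannot both hold.
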